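\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}_{\rm c}}
\newcommand{\In}{\mathcal{I}_{\rm n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title[Controllability at a stopping time]
{Controllability at a stopping time of finite-dimensional fractional neutral
equations driven by fractional Brownian motion}
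\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We ask when an adapted control can bring a finite-dimensional system of order
$\alpha\in(\frac12,1)$ exactly to a given state, at a time that is not fixed in
advance. The noise is an additive fractional Brownian motion with
$H>\frac12$, and it acts in some direction in which the control does not. We
allow a Lipschitz infinite delay and a distributed neutral term, both acting in
the span of the control and noise directions. We prove that every state can be
reached with positive probability if and only if three conditions hold: a rank
condition, an explicit inequality in $\alpha$ and $H$, and the condition that
$\alpha$ is not a fraction with small denominator. For nondegenerate noise the
criterion is $(\alpha+H-1)\operatorname{codim}\Ran B<1$, where $B$ is the
control matrix. For linear systems without delay, every state can be reached
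almost surely if and only if Kalman's condition holds as well. One example is
controllable in this sense for every $\alpha\in(\frac12,1)$ except $\frac23$.

\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 60G22, 34K37, 34K40, 60G17.

\section{Introduction}

A fractional Brownian motion (fBm) $B^H$ with Hurst index $H>\frac12$ has
positively correlated increments, and its paths are smoother than Brownian
paths \cite{MV}. When it drives an equation whose time derivative has order
$\alpha<1$, part of this smoothness is lost: the H\"older exponent of the
solution is $\alpha+H-1$. Delay and neutral terms add a third kind of memory to
those carried by the noise and by the derivative.

Exact controllability is the possibility of bringing the state to any
prescribed point. For deterministic linear fractional systems in finite
dimension it is decided by Kalman's rank condition, which does not involve
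$\alpha$ \cite{MA}, although such systems cannot in general be kept at rest
afterwards \cite{LZ}. Here we consider the stochastic system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&d\big[J^{1-\alpha}\big(x(t)-g(t,x_t)-\varphi(0)+g(0,\varphi)\big)\big]\\
&\qquad\qquad=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma\,dB^H(t),\quad t\in[0,T],\\
&x(t)=\varphi(t),\quad t\le0,
\end{aligned}\right.
\end{equation}
where $\frac12<\alpha,H<1$, $J^{1-\alpha}$ is the Riemann--Liouville integral,
and $x_t=x(t+\cdot)$ is the history of the state on $(-\infty,0]$.

The controllability of \eqref{sys} at a preassigned time $T$, in a Hilbert
space $X$, was studied by Lakhel \cite{La}. Two features of that work lead to
our question. First, the semigroup is assumed compact and the control-to-state
operator surjective. By a well-known argument \cite{Tr,HO} this forces
$\dim X<\infty$, so we take $X=\R^d$. Second, the control in \cite{La} is
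computed from the noise on the whole of $[0,T]$, so it uses the future. In
general this cannot be avoided. For instance, if $\sigma$ is onto and $B$ is
not, then under our hypotheses every adapted control attains the target at time
$T$ with probability zero. We therefore ask: \emph{can a controller who does
not know the future reach the target exactly, if the arrival time is not
preassigned?}

The answer depends on two numbers. Put $V_0=\{0\}$ and, for $k\ge1$,
\[
V_k'=V_{k-1}+A^{k-1}\Ran B,\qquad V_k=V_k'+A^{k-1}\Ran\sigma .
\]
Thus we list the directions $B,\sigma,AB,A\sigma,\dots$ in this order. Define
\begin{equation}\label{indices}
\Delta=\sum_{k\ge1}(k\alpha+H-1)\dim(V_k/V_k'),\qquad
\nu=\max\{k: V_k'\neq V_{k-1}\},
\end{equation}
with $\nu=0$ if $B=0$. We assume that $\sigma$ is constant and
$\Ran\sigma\not\subset\Ran B$. We also assume that $f$ is Lipschitz, that $g$
is of distributed type, that both act in $V_1$, and that $\varphi$ is bounded
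and Lipschitz; the precise hypotheses are in Section 3. Theorem \ref{th1} states
that every target can be reached with positive probability, from every such
$\varphi$, if and only if
\[
V_d=X,\qquad \Delta<1,\qquad k\alpha\notin\N\ \text{ for }1\le k<\nu .
\]
Theorem \ref{th2} treats the case where $f$ and $g$ act in $\Ran B$, in
particular $f=g=0$. Then every target can be reached almost surely if and only
if, in addition, $(A,B)$ satisfies Kalman's condition. So controllability
depends on the size of $\alpha$ and $H$, and also on the arithmetic of $\alpha$.

For It\^o equations, exact controllability by adapted controls at a fixed time
has been studied by Peng \cite{Pe} and by Wang et al.\ \cite{WY}, among others.
Barbu and Tubaro \cite{BT} reach a target at a stopping time with high
probability, but their noise is multiplicative and vanishes at the target.
Without a control, our question becomes that of the polarity of points. For
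Gaussian fields we refer to Bierm\'e, Lacaux and Xiao \cite{BLX} and, in the
critical dimension, to Talagrand \cite{Ta}, Dalang, Mueller and Xiao \cite{DMX},
and Hakiki, Lee and Xiao \cite{HLX}. Geng and Wang \cite{GW} treat hypoelliptic
equations driven by fBm. The number $\Delta$ plays the part of the homogeneous
dimension in that theory, and Lemma \ref{gauss}(a),(c) below is proved by its
methods. We know of no earlier characterization of controllability at a stopping
time for fBm-driven systems, and of no earlier appearance of the arithmetic
condition.

The main difficulty is one of timing. Some coordinates can be brought to the
target only by the noise. The control must bring the other coordinates, which
may be noisy too, to the target at that same unknown instant, and with finite
energy. We do this by searching through a Cantor set of candidate times, and
spending energy only on the branches where the noise is still promising.

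Section 2 contains the notation and three lemmas. The two theorems are stated
and proved in Section 3, and Section 4 gives examples.

\section{Preliminaries}

Let $X=\R^d$, let $U$ and $Y$ be Euclidean spaces, and let $A:X\to X$,
$B:U\to X$ and $\sigma:Y\to X$ be linear. We write
\[
\beta=H-\tfrac12,\qquad \gamma_k=k\alpha+H-1,\qquad \gamma=\gamma_1,
\]
so that $0<\beta<\gamma<1$. For $s>0$ let
$J^sb(t)=\Gamma(s)^{-1}\int_{-\infty}^t(t-r)^{s-1}b(r)\,dr$, and let $J^0b=b$.
Here a function on $[0,T]$ is extended by zero to negative times. For
$\psi\in C_c^\infty(\R)$, the rule $J^{s-j}\psi=(J^s\psi)^{(j)}$ defines
$J^s\psi$ for all real $s$.

Fix $\theta_0$ with $\beta<\theta_0<\min(\gamma,\frac12)$. For $b$ continuous on
$[0,T]$, put
\[
\|b\|_{\cN}=\|b\|_\infty+\sup_{h>0}h^{-\theta_0}\|b-b(\cdot-h)\|_{L^2(0,T)} .
\]
We have $\|b\|_\cN\le C\|b\|_{C^{\theta_0}}$. Young's inequality gives
$\|J^\alpha u\|_\cN\le C\|u\|_{L^2}$ and $\|J^sb\|_\cN\le C_s\|b\|_\cN$ for
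$s\geq0$. Also, $J^\alpha$ maps $L^2$ into $C^{\alpha-1/2}$. Since
$\theta_0>\beta$, the Marchaud derivative
\[
D^\beta b=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{b-b(\cdot-h)}{h^{1+\beta}}\,dh
\]
converges in $L^2(0,T)$ whenever $\|b\|_\cN<\infty$. It is causal, and
(see \cite[\S13]{SKM})
\begin{equation}\label{march}
\|D^\beta b\|_{L^2}\le C\|b\|_\cN,\qquad J^\beta D^\beta b=b .
\end{equation}

Let $W$ be a two-sided Brownian motion in $Y$. Let $(\F_t)_{t\geq 0}$ be a
filtration satisfying the usual conditions, such that the increments of $W$
before $t$ are $\F_t$-measurable and those after $t$ are independent of $\F_t$.
We use the representation \cite{MV}
\[
B^H(t)=\frac1{\Gamma(\beta+1)}\int_{-\infty}^t\big((t-s)^\beta-(-s)_+^\beta\big)\,dW(s);
\]
the normalizing constant and the covariance are absorbed in $\sigma$. Then
\[
Z(t):=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}dB^H(s)=L(t)+R(t),
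\]
where $R=J^\alpha R_0$ and
\[
L(t)=\int_0^t\frac{(t-s)^{\gamma-1/2}}{\Gamma(\gamma+\frac12)}\,dW(s),\qquad
R_0(t)=\int_{-\infty}^0\frac{(t-s)^{\beta-1}}{\Gamma(\beta)}\,dW(s).
\]
The process $R_0$ is $\F_0$-measurable, integrable near $0$ and smooth on
$(0,\infty)$. The process $J^{(k-1)\alpha}L$ is given by the formula for $L$
with $\gamma_k$ in place of $\gamma$. Both it and $J^{(k-1)\alpha}R$ are
self-similar of index $\gamma_k$, and H\"older continuous on bounded intervals
of every order less than $\min(\gamma_k,1)$. If $\gamma_k<1$, their increments
over $[s,t]$ have $L^2(\Omega)$-norm at most $C|t-s|^{\gamma_k}$.

The first lemma is a version of the canonical form of Luenberger \cite{Lu}. It
splits the coordinates into \emph{control chains}, $i\in\Ic$, and \emph{noise
chains}, $i\in\In$.

\begin{lemma}\label{chains}
Suppose $V_d=X$. There are linear coordinates $x_{ik}$ on $X$, with
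$i\in\Ic\cup\In$ and $1\le k\le\nu_i$, such that:
\begin{itemize}
\item[(i)] $V_1=\{x:x_{ik}=0\text{ whenever }k\ge2\}$, and
$(Ax)_{ik}=x_{i,k-1}$ for $k\ge2$.
\item[(ii)] The forms $B_iu=(Bu)_{i1}$ are linearly independent for $i\in\Ic$
and vanish for $i\in\In$. The forms $\sigma_iw=(\sigma w)_{i1}$ are linearly
independent for $i\in\In$.
\item[(iii)] $\nu=\max_{i\in\Ic}\nu_i$ and
$\Delta=\sum_{i\in\In}\sum_{k\le\nu_i}\gamma_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_k=V_{k-1}^\perp/V_k^\perp$ and $Q_k'=(V_k')^\perp/V_k^\perp$, with
annihilators taken in $X^*$. We have $V_{k+1}=V_k+AV_k$ and
$V_{k+1}'=V_k+AV_k'$. Hence $\ell\mapsto\ell A$ induces an injection
$Q_{k+1}\to Q_k$, under which the preimage of $Q_k'$ is $Q_{k+1}'$. We may
therefore regard $Q_1\supset Q_2\supset\cdots$ as a flag in $Q_1=V_1^*$, with
$Q_k'=Q_k\cap Q_1'$.

Choose a basis of $Q_1$ adapted both to this flag and to $Q_1'$. Let $\In$ index
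its elements in $Q_1'$, and $\Ic$ the others. Let $\nu_i$ be the largest $k$
such that the $i$th element lies in $Q_k$, and represent that element by
$\ell_i\in V_{\nu_i-1}^\perp$. For each $k$, the forms
$x_{ik}=\ell_iA^{\nu_i-k}x$ with $\nu_i\ge k$ represent a basis of $Q_k$, and
those with $i\in\In$ a basis of $Q_k'$. So together they are a basis of $X^*$,
and (i) and (iii) hold. Assertion (ii) holds because $Q_1'$ is the annihilator
of $\Ran B$ in the dual of $\Ran B+\Ran\sigma$.
\end{proof}

Let $\Theta_h$ be the dilation that multiplies $x_{ik}$ by $h^{\gamma_k}$.
Suppose that $\In\ne\emptyset$, which means that
$\Ran\sigma\not\subset\Ran B$. For a continuous path $z$ in $Y$, put
\[
\Lambda[z]=\big(\sigma_iJ^{(k-1)\alpha}z\big)_{i\in\In,\ k\le\nu_i},\qquad
\Lambda=\Lambda[Z].
\]
Given $\F_s$, with $0\le s<t$, the vector $\Lambda(t)$ is Gaussian with
covariance $\Theta_{t-s}\Sigma\Theta_{t-s}$. The matrix $\Sigma$ is invertible,
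because the forms $\sigma_i$ are linearly independent and so are the powers
$r^{\gamma_k-1/2}$. Therefore
\begin{equation}\label{dens}
\text{the density of $\Lambda(t)$ given $\F_s$ is at most }C(t-s)^{-\Delta}.
\end{equation}

\begin{lemma}\label{gauss}
Let $y$ be a deterministic $C^1$ curve on $(0,\infty)$. The following assertions
hold, and they remain true if $R$ is replaced by $0$.
\begin{itemize}
\item[(a)] If $\Delta\ge1$, then almost surely $\Lambda(t)\neq y(t)$ for all
$t>0$.
\item[(b)] Let $w$ be a real adapted process whose paths are locally
$C^{1,\eps}$ on $(0,T]$, for some $\eps\in(0,1)$. Almost surely,
$\Lambda(t)\ne y(t)$ at every $t\in(0,T]$ with $w(t)=0$ and $w'(t)\ne0$.
\item[(c)] Let $E\subset(0,T]$ be a compact set carrying a probability measure
$\pi$ with $\iint|t-s|^{-\Delta}\pi(ds)\pi(dt)<\infty$. For every $K$ there is
$p_0>0$ such that $\P(\Lambda(t)=y(t)\text{ for some }t\in E)\ge p_0$ whenever
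$|y|\le K$ on $E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We adapt the covering and conditioning arguments of \cite{Ta,DMX}. By
conditioning on $\F_0$ and changing $y$, we may take $R=0$. For an interval $I$
put
\[
\mathcal V(I)=\prod_{i\in\In,\,k\le\nu_i}(\osc_I\Lambda_{ik}+|I|).
\]
We first show that, almost surely, each dyadic interval $I_0$ has finite
partitions with $\sum\mathcal V(I)$ arbitrarily small. If $\Delta>1$, then
$\sum_{i,k}\min(\gamma_k,1)>1$, and uniform partitions suffice by H\"older
continuity.

Let $\Delta=1$. Then all the $\gamma_k$ involved are less than $1$. Let $I_j(t)$
be the dyadic interval of length $2^{-j}$ containing $t>0$, and put
$O_j(t)=\max_{i,k}2^{j\gamma_k}\osc_{I_j(t)}\Lambda_{ik}$. The processes
$\Theta_h^{-1}(\Lambda(a+h\,\cdot)-\Lambda(a))$ form a tight family of centred
Gaussian elements of $C[0,1]$, with uniformly bounded moments. Cover a compact
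set of probability at least $\frac12$ by finitely many balls of radius $\eps$.
Anderson's inequality \cite{An}, which says that a centred ball is at least as
likely as any of its translates, then gives $\inf_j\P(O_j(t)\le\eps)>0$. Hence
$\P(\liminf_jO_j(t)\le\eps)>0$.

This lower limit does not change when a function that is $C^1$ near $t$ is added
to $\Lambda$. So it depends only on the increments of $W$ in an arbitrarily
small neighbourhood of $t$. By the zero--one law it vanishes almost surely.
Consequently $\liminf_j2^j\mathcal V(I_j(t))=0$ almost surely. Moreover, the
variables $2^j\mathcal V(I_j(t))$ are uniformly bounded in $L^2(\Omega)$. Take
the maximal dyadic intervals $I\subset I_0$ with $|I|\ge2^{-n}$ and
$\mathcal V(I)\le\eps|I|$, and complete them to a partition by intervals of
length $2^{-n}$. By the Cauchy--Schwarz inequality,
\[
\E\sum\mathcal V(I)\le\eps|I_0|
+C\int_{I_0}\P(t\text{ lies in none of the maximal intervals})^{1/2}dt .
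\]
The integral tends to $0$ as $n\to\infty$. This proves the assertion on
partitions.

Now fix $t_0>0$. The Gaussian vector $\xi=\E[\Lambda(t_0)\mid\F_{t_0/2}]$ is
nondegenerate. Write $\Lambda=\Lambda^\perp+\Phi\xi$, where $\Lambda^\perp$ is
independent of $\xi$ and $\Phi$ is a deterministic matrix function. It is smooth
for $t>t_0/2$, and $\Phi(t_0)$ is the identity. Let $I_0$ be a closed dyadic
interval so close to $t_0$ that $\Phi$ is smooth and invertible on it. The curve
\[
\Xi=\Phi^{-1}(y-\Lambda^\perp)=\xi+\Phi^{-1}(y-\Lambda)
\]
is independent of $\xi$, and $\Lambda$ meets $y$ on $I_0$ if and only if
$\xi\in\Xi(I_0)$. On $I_0$ we have
\[
\Phi(s)(\Xi(t)-\Xi(s))=\Lambda(s)-\Lambda(t)+O(|t-s|),
\]
with a random constant. So the Lebesgue measure of $\Xi(I)$ is at most a random
constant times $\mathcal V(I)$, for all $I\subset I_0$. Thus $\Xi(I_0)$ is a
null set, and $\P(\xi\in\Xi(I_0))=0$. Countably many such intervals cover
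$(0,\infty)$.

(b) Fix $t_0>0$ and $K\ge1$. Let $\Omega_K$ be the event that $w'$ has
$\eps$-H\"older constant at most $K$ on $[t_0,T]$, and that some $t\in[2t_0,T]$
satisfies $w(t)=0$, $|w'(t)|\ge2/K$ and $\Lambda(t)=y(t)$. It suffices to show
that $\P(\Omega_K)=0$. Call $s\in h\mathbb Z\cap[t_0,T]$ an \emph{alarm} if
\[
|w'(s)|\ge1/K\quad\text{and}\quad \hat s:=s-w(s)/w'(s)\in[s+h,s+4h].
\]
On $\Omega_K$, suppose that $s,s'$ are alarms with
$|s-s'|\le(2K^2)^{-1/\eps}$. Then $w'/w'(s)\in[\frac12,\frac32]$ between them,
so
\[
\tfrac12|w'(s)|\,|s-s'|\le|w(s)|+|w(s')|\le10h|w'(s)| .
\]
Hence on $\Omega_K$ there are at most $C_K$ alarms, with $C_K$ independent of
$h$.

On $\Omega_K$ and for small $h$, the grid point $s$ with $t-s\in[2h,3h)$ is an
alarm, and $\hat s=t+O(h^{1+\eps})$. Fix $i\in\In$. By H\"older continuity, for
all small $h$,
\begin{equation}\label{alarm}
|\Lambda_{i1}(\hat s)-y_{i1}(\hat s)|\le h^{\gamma(1+\eps/2)} .
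\end{equation}
On the other hand, $\hat s$ and the event that $s$ is one of the first $C_K$
alarms are $\F_s$-measurable. On this event $\Lambda_{i1}(\hat s)$ is
conditionally Gaussian, with variance at least $ch^{2\gamma}$. So the
probability that \eqref{alarm} holds at one of the first $C_K$ alarms is
$O(h^{\gamma\eps/2})$. Fatou's lemma gives $\P(\Omega_K)=0$.

(c) Let $d_*$ be the dimension of $\Lambda$, and put
$Y_\eps=\eps^{-d_*}\pi\{t:|\Lambda(t)-y(t)|\le\eps\}$ for $\eps<1$. The density
of $\Lambda(t)$ is bounded below on bounded sets, uniformly in $t\in E$, so
$\E Y_\eps\ge c(K)>0$. By \eqref{dens}, $\E Y_\eps^2\le C$. Thus
$\P(Y_\eps>0)\ge c(K)^2/C$. Let $\eps\to0$ and use the compactness of $E$.
\end{proof}

Our controls will be sums of rescaled copies of the following functions.

\begin{lemma}\label{pulses}
Suppose $k\alpha\notin\N$ for $1\le k<\nu$, and let $N\ge1$. There are
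$\psi_{kj}\in C_c^\infty(-1,1)$, for $1\le k\le\nu$ and $0\le j<N$, such that
\[
J^{k'\alpha-j'}\psi_{kj}(0)=\mathbf 1_{\{(k,j)=(k',j')\}}
\]
for all $(k',j')$ in the same range, and
$|J^s\psi_{kj}(t)|\le C_s(1+|t|)^{s-\nu-2}$ for all real $s,t$.
\end{lemma}

\begin{proof}
The numbers $s=k\alpha-j$ are distinct. We claim that the corresponding
functionals $\psi\mapsto J^s\psi(0)$, together with the moments
$\int t^l\psi$ for $0\le l\le\nu$, are linearly independent on
$C_c^\infty(-1,1)$. In a linear relation, testing with $\psi$ supported in
$(0,1)$ removes the moments. Replacing $\psi$ by $\psi(\cdot/r)$, with
$0<r\le1$, multiplies $J^s\psi(0)$ by $r^s$, and none of these functionals is
zero. So the relation is trivial.

We can therefore choose $\psi_{kj}$ with the stated values and with vanishing
moments of orders $0,\dots,\nu$. The decay follows by expanding the kernel
$(t-r)^{s-1}$ in powers of $r$ for $t\geq2$.
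\end{proof}

\section{Controllability Results}

An \emph{initial history} is a deterministic, bounded, Lipschitz function
$\varphi:(-\infty,0]\to X$. A control $u$ is \emph{admissible} if it is
progressively measurable and $u\in L^2(0,T;U)$ almost surely. A solution of
\eqref{sys} is a continuous adapted process $x$, equal to $\varphi$ on
$(-\infty,0]$, such that on $[0,T]$
\begin{equation}\label{int}
x(t)=\varphi(0)+g(t,x_t)-g(0,\varphi)+J^\alpha[Ax+f(\cdot,x_\cdot)+Bu](t)+\sigma Z(t).
\end{equation}
The mild formulation in \cite{La} is the variation of constants form of this
equation.

\begin{definition}
For $x^*\in X$, let $\mathrm{Hit}(x^*)$ be the event that $x(t)=x^*$ for some
$t\in(0,T]$. System \eqref{sys} is \emph{weakly controllable in free time} if,
for every initial history and every $x^*$, some admissible control gives
$\P(\mathrm{Hit}(x^*))>0$. It is \emph{controllable in free time} if this
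probability can always be made equal to $1$.
\end{definition}

We work under the following hypotheses.
\begin{itemize}
\item[$(\mathcal H.1)$] There are a constant $C$ and a finite measure $\mu$ on
$(-\infty,0]$ such that, for all bounded continuous histories $\phi,\psi$,
\[
|f(t,\phi)-f(s,\psi)|\le C|t-s|(1+\|\phi\|_\infty+\|\psi\|_\infty)
+\int|\phi-\psi|\,d\mu .
\]
\item[$(\mathcal H.2)$] There is a map $g_1$ satisfying $(\mathcal H.1)$ such
that, for every bounded continuous $x:(-\infty,T]\to X$,
\[
g(t,x_t)=g(0,x_0)+\int_0^tg_1(s,x_s)\,ds .
\]
\item[$(\mathcal H.3)$] The maps $f$ and $g_1$ take values in
$V_1=\Ran B+\Ran\sigma$.
\item[$(\mathcal H.4)$] $\Ran\sigma\not\subset\Ran B$.
\end{itemize}
No smallness is required. Hypothesis $(\mathcal H.1)$ allows instantaneous terms
and discrete or distributed delays. Hypothesis $(\mathcal H.2)$ allows
distributed neutral terms such as the one in Example \ref{ex1}, but it excludes
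discrete delays in $g$. Hypothesis $(\mathcal H.3)$ is automatic if $\sigma$ is
onto.

With $\Delta$ and $\nu$ as in \eqref{indices}, consider the conditions
\[
(\mathcal C.1)\ \ V_d=X,\qquad(\mathcal C.2)\ \ \Delta<1,\qquad
(\mathcal C.3)\ \ k\alpha\notin\N\text{ for }1\le k<\nu .
\]

\begin{theorem}\label{th1}
Assume $(\mathcal H.1)$--$(\mathcal H.4)$. System \eqref{sys} is weakly
controllable in free time if and only if $(\mathcal C.1)$--$(\mathcal C.3)$
hold. In that case the control can be chosen adapted to the filtration of
$(B^H(t))_{t\ge0}$, with $\E\|u\|_{L^2}^2<\infty$.

Moreover, if $(\mathcal C.1)$ holds, then for every initial history and every
admissible control:
\begin{itemize}
\item[(i)] $\P(x(t)=x^*)=0$ for each fixed $t\in(0,T]$ and each $x^*$;
\item[(ii)] if $(\mathcal C.2)$ fails, $\P(\mathrm{Hit}(x^*))=0$ for each $x^*$;
\item[(iii)] if $(\mathcal C.3)$ fails, $\P(\mathrm{Hit}(x^*))=0$ for each $x^*$
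outside a fixed hyperplane.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
Assume $(\mathcal H.1)$--$(\mathcal H.4)$, and suppose that $f$ and $g_1$ take
values in $\Ran B$. System \eqref{sys} is controllable in free time if and only
if $\rank[B,AB,\dots,A^{d-1}B]=d$ and $(\mathcal C.2)$, $(\mathcal C.3)$ hold.
\end{theorem}

The control in Theorem \ref{th2} has finite energy almost surely. We do not
claim that its expected energy is finite.

\subsection*{Reduction of the system}

Call a map $G$ on continuous paths \emph{$K$-regular} if
\[
|G(x)(t)-G(\tilde x)(t)|\le K\sup_{[0,t]}|x-\tilde x|,\qquad
\|G(x)\|_\cN\le K(1+\|x\|_\cN).
\]
Only paths with the given initial value are considered. By $(\mathcal H.2)$,
equation \eqref{int} reads
\[
x=\varphi(0)+J^\alpha(Ax+F(x)+Bu)+\sigma Z,\qquad
F(x)=f(\cdot,x_\cdot)+J^{1-\alpha}g_1(\cdot,x_\cdot).
\]
If $x$ is extended by $\varphi$, then uniformly in $r\le0$ and $0<h<T$,
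\[
\|x(\cdot+r)-x(\cdot+r-h)\|_{L^2(h,T)}\le C(1+\|x\|_\cN)h^{\theta_0}.
\]
By $(\mathcal H.1)$ and Minkowski's inequality, $F$ is therefore $K$-regular for
some $K$. Picard iteration gives a unique solution for each admissible control,
and $\|x\|_\infty\le C(1+\|u\|_{L^2}+\|Z\|_\infty)$.

Assume $(\mathcal C.1)$ and use the coordinates of Lemma \ref{chains}. Write
$A=A_0+A_1$, where $(A_0x)_{i1}=0$ and $(A_0x)_{ik}=x_{i,k-1}$ for $k\ge2$. Then
$\Ran A_1\subset V_1$. By $(\mathcal H.3)$ we can write
$A_1x+F(x)=BG_0(x)+\sigma G(x)$ with regular maps $G_0,G$. The substitution
$v=u+G_0(x)$ is a bijection between admissible controls. With
$x^0=\varphi(0)$, it turns the system into
\begin{equation}\label{normal}
x=x^0+J^\alpha(A_0x+Bv)+\sigma\widetilde Z,\qquad
\widetilde Z=Z+J^\alpha G(x).
\end{equation}
The first equation can be solved along each chain:
\begin{equation}\label{explicit}
x_{ik}=\rho_{ik}+J^{k\alpha}B_iv+\sigma_iJ^{(k-1)\alpha}\widetilde Z,\qquad
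\rho_{ik}(t)=\sum_{l=0}^{k-1}\frac{x^0_{i,k-l}\,t^{l\alpha}}{\Gamma(1+l\alpha)} .
\end{equation}
In particular, the noise coordinates of $x-\rho$ are $\Lambda[\widetilde Z]$, and
\begin{equation}\label{Nbound}
\|x\|_\cN\le C\big(|x^0|+\|v\|_{L^2}+\|\widetilde Z\|_\cN\big)<\infty .
\end{equation}

Next we remove $G$ by a change of measure, as is customary for fBm
\cite{NO}. By \eqref{march} and \eqref{Nbound}, the process
$\vartheta=D^\beta G(x)$ is progressively measurable and lies in $L^2(0,T)$
almost surely. For $\lambda>0$ put
\[
\zeta_\lambda=T\wedge\inf\Big\{t:\int_0^t|\vartheta|^2\ge\lambda\Big\},\qquad
W^\lambda(t)=W(t)+\int_0^{t\wedge\zeta_\lambda}\vartheta\quad(t\geq0).
\]
Girsanov's theorem gives a probability $\P^\lambda\sim\P$, equal to $\P$ on
$\F_0$, under which $W^\lambda$ is an $(\F_t)$-Brownian motion. It satisfies
$\E[(d\P^\lambda/d\P)^2]\le e^\lambda$. The process
\[
Z^\lambda=Z+J^{\alpha+\beta}(\vartheta\mathbf 1_{[0,\zeta_\lambda]})
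\]
is built from $W^\lambda$ as $Z$ is built from $W$. Hence
\begin{equation}\label{girs}
Z^\lambda\text{ has under $\P^\lambda$ the law of }Z,\qquad
Z^\lambda=\widetilde Z\text{ on }[0,\zeta_\lambda].
\end{equation}
Almost surely, $\zeta_\lambda=T$ for all large $\lambda$.

\subsection*{Construction of the control}

The positive parts of both theorems rest on the next proposition. Moving targets
and the uniformity of $p$ are needed for Theorem \ref{th2}.

\begin{proposition}\label{main}
Assume $(\mathcal H.4)$ and $(\mathcal C.1)$--$(\mathcal C.3)$. There is an
integer $N>\nu$ such that for every $K$ there is $p>0$ with the following
property. If $|x^0|\le K$, $G$ is $K$-regular and
$\|y\|_{C^N([T/3,T];X)}\le K$, then for some admissible $v$ the solution of
\eqref{normal} satisfies
\[
\P\big(x(t)=y(t)\text{ for some }t\in[T/3,T]\big)\ge p .
\]
The control $v$ is a measurable function of $(y,Z)$, causal in $Z$, and
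$\|v\|_{L^2}$ is bounded by a constant. All this remains true if $R$ is replaced
by $0$.
\end{proposition}

\begin{proof}
We replace $y$ by $y-\rho$ and enlarge $K$, so that the aim is $x-\rho=y$.
Choose $\eps>0$ such that
\[
\Delta':=\Delta+\eps<1,\qquad\theta:=\gamma-\eps>\theta_0,\qquad
(d+3)\eps<2H-1 .
\]
Put $\kappa=\theta-\alpha\in(-\frac12,0)$ and $\eta=(1-\Delta')/3$, and fix an
integer $N\ge(\nu+1)/\eta$. Let $M$ be a large number such that $M^{\Delta'}$ is
an integer; it will be fixed in Claim 1. Until then, constants $C$ do not depend
on $M$, while constants $C_M$ may.

\medskip\noindent\textbf{Step 1. A tree of time intervals.}
Let $\delta_n=M^{-n}T/3$. A \emph{node} of generation $n$ is an interval
$I=[c_I-\delta_n,c_I+\delta_n]$, and we write $a_I=c_I-\delta_n$. The root is
$[T/3,T]$. The children of $I$ have the centres
\[
c_I+2lM^\eta\delta_{n+1},\qquad0\le l<M^{\Delta'} .
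\]
For large $M$ these centres are within $M^{-\eta}\delta_n$ of $c_I$, and the
children lie in the middle half of $I$. The centre of each child is at distance
at least $M^\eta\delta_{n+1}$ from the other children.

Let $E$ be the set of points that lie in a node of each generation. The uniform
measure $\pi$ on $E$ gives mass at most $C_Mr^{\Delta'}$ to any interval of
length $r$. Since $\Delta'>\Delta$, Lemma \ref{gauss}(c) applies to $E$.

\medskip\noindent\textbf{Step 2. The strategy.}
Let $K_1,K_3$ be constants, to be chosen in Step 4, and let $z$ be a continuous
path with $z(0)=0$. A node $I$ of generation $n$ is \emph{close} if
\[
|\Lambda_{ik}[z](a_I)-y_{ik}(a_I)|\le2K_1\delta_n^{\gamma_k-\eps}
\qquad\text{for all }i\in\In,\ k\le\nu_i .
\]
It is \emph{active} if it and all its ancestors are close. Traverse the tree of
active nodes depth first, from left to right. This gives a finite or infinite
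list $I_1,I_2,\dots$ with increasing left endpoints. Whether $I$ is listed is
determined by $z$ on $[0,a_I]$. If there are infinitely many active nodes, then
by K\"onig's lemma there is a leftmost infinite active branch. In that case the
list contains this branch, and the left endpoints increase to the point
$\tau\in E$ determined by it.

At each listed node $I$, of generation $n$, we add to the control a \emph{pulse}
$v_I$ supported in $I$. Write $z^a=z(\cdot\wedge a)$. For $i\in\Ic$ and
$k\le\nu_i$, define the predicted error
\[
e_{I,ik}=\sigma_iJ^{(k-1)\alpha}z^{a_I}-y_{ik}
+\sum_{I'\text{ listed before }I}J^{k\alpha}B_iv_{I'} .
\]
It is of class $C^N$ to the right of $a_I$. Using Lemma \ref{pulses} and a fixed
right inverse of $(B_i)_{i\in\Ic}$, define $v_I$ by
\[
B_iv_I(t)=-\sum_{k\le\nu_i}\sum_{j<N}\delta_n^{\,j-k\alpha}\,
e_{I,ik}^{(j)}(c_I)\,\psi_{kj}\Big(\frac{t-c_I}{\delta_n}\Big).
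\]
(If $\Ic=\emptyset$, put $v_I=0$.) Then
\begin{equation}\label{flat}
\big(e_{I,ik}+J^{k\alpha}B_iv_I\big)^{(j)}(c_I)=0,\qquad0\le j<N .
\end{equation}

We also impose a budget. The procedure stops for good if the next pulse would
make the sum
\begin{equation}\label{budget}
\sum_{n\geq 0}\Big\|\sum_{I\text{ of generation }n}v_I\Big\|_{L^2}
\end{equation}
exceed $K_3$. Each generation has finitely many pulses, with disjoint supports.
So the series of all the pulses converges in $L^2$. Its sum $v[z]$ is a causal
function of $z$, and $\|v[z]\|_{L^2}\le K_3$. Let $x[z]$ be given by
\eqref{explicit} with $(v[z],z)$ in place of $(v,\widetilde Z)$.

\medskip\noindent\textbf{Step 3. Deterministic estimates.}

\smallskip\noindent\textbf{Claim 1.}
\emph{If $M$ is large enough, independently of $K,K_1,K_3$, then there is
$\cA=C_M(K+K_1)$ such that, whenever $\|z\|_{C^\theta}\le K_1$, every listed
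node of generation $n$ reached by the procedure satisfies}
\begin{equation}\label{amp}
|e_{I,ik}^{(j)}(c_I)|\le\cA\,\delta_n^{\kappa+k\alpha-j},\qquad0\le j<N .
\end{equation}

We use induction along the list. For the root, \eqref{amp} holds if
$\cA\ge C(K+K_1)$. If a node $I$ of generation $l$ satisfies \eqref{amp}, then
Lemma \ref{pulses} gives
\[
|J^sv_I(t)|\le C\cA\,\delta_l^{\kappa+s}\big(1+|t-c_I|/\delta_l\big)^{s-\nu-2}.
\]
We use this only for the finitely many values $s=k\alpha-j<\nu$ with
$0\le j\le N$. Nodes of one generation are disjoint. So, for any family of nodes
satisfying \eqref{amp} and any $r\ge\delta_l$,
\begin{align}
\sum_{\text{generation }l}|J^sv_I(t)|&\le C\cA\,\delta_l^{\kappa+s},\label{S1}\\
\sum_{\text{generations}\,\ge l,\ |t-c_I|\ge r}|J^sv_I(t)|
&\le C\cA\,\delta_l^{\kappa+\nu+1}r^{s-\nu-1}.\label{S2}
\end{align}

Let $I'$ be a listed node of generation $n+1$, with parent $I$, and assume
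\eqref{amp} for all earlier nodes. Fix $i,k$. Write $b=(k-1)\alpha$, so that
$\theta+b=\kappa+k\alpha$, and put $\hat e=e_{I,ik}+J^{k\alpha}B_iv_I$. Then
\begin{equation}\label{three}
e_{I',ik}=\hat e+\sigma_iJ^b(z^{a_{I'}}-z^{a_I})
+\sum_{I''\text{ listed between }I\text{ and }I'}J^{k\alpha}B_iv_{I''} .
\end{equation}
We estimate the three terms in turn.

\emph{First term.} We show that, on the middle half of $I$,
\begin{equation}\label{Nth}
|\hat e^{(N)}|\le C(\cA+K+K_1)\,\delta_n^{\kappa+k\alpha-N}.
\end{equation}
The exponent is at most $-1$, so the contribution of $y$ satisfies this bound.
With $a=a_I$, and $z$ extended by zero, we have for $t>a$
\[
(J^bz^a)^{(N)}(t)=\frac1{\Gamma(b-N)}\int_{-\infty}^a(t-r)^{b-N-1}(z(r)-z(a))\,dr ,
\]
where both sides vanish if $b=0$. This is bounded by
$CK_1(t-a)^{\theta+b-N}$, as required. For the pulses of generations $l\le n$ we
use \eqref{S1} with $s=k\alpha-N$ and sum a geometric series. The earlier nodes
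of generations $l>n$ are disjoint from $I$, so \eqref{S2} applies to them with
$r=\delta_n/2$. This proves \eqref{Nth}.

By \eqref{flat}, \eqref{Nth} and Taylor's formula, for $j<N$,
\begin{align*}
|\hat e^{(j)}(c_{I'})|
&\le C(\cA+K+K_1)M^{-\eta(N-j)}\delta_n^{\kappa+k\alpha-j}\\
&\le C(\cA+K+K_1)M^{-1}\delta_{n+1}^{\kappa+k\alpha-j},
\end{align*}
because $-\eta(N-j)+\kappa+k\alpha-j\le\nu-\eta N\le-1$.

\emph{Second term.} The function $z^{a_{I'}}-z^{a_I}$ vanishes before $a_I$, is
constant after $a_{I'}$, and is bounded by $K_1(2\delta_n)^\theta$. Moreover,
$c_{I'}-a_{I'}=\delta_{n+1}$ and $c_{I'}-a_I\le2M\delta_{n+1}$. By scaling, the
$j$th derivative of the second term at $c_{I'}$ is at most
$C_MK_1\delta_{n+1}^{\kappa+k\alpha-j}$.

\emph{Third term.} The nodes $I''$ are earlier siblings of $I'$ or their
descendants. So they lie at distance at least $r=M^\eta\delta_{n+1}$ from
$c_{I'}$. By \eqref{S2}, the $j$th derivative of the third term at $c_{I'}$ is
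at most $C\cA M^{-\eta}\delta_{n+1}^{\kappa+k\alpha-j}$.

Inserting these bounds in \eqref{three}, we obtain
\[
|e_{I',ik}^{(j)}(c_{I'})|\le
\big[CM^{-\eta}\cA+C_M(K+K_1)\big]\delta_{n+1}^{\kappa+k\alpha-j}.
\]
Fix $M$ with $CM^{-\eta}\le\frac12$, and take $\cA\geq2C_M(K+K_1)$. This closes
the induction.

\smallskip\noindent\textbf{Claim 2.}
\emph{Suppose that $\|z\|_{C^\theta}\le K_1$, that there are infinitely many
active nodes, and that the budget never stops the procedure. Then
$x[z](\tau)-\rho(\tau)=y(\tau)$.}

All the nodes of the branch that shrinks to $\tau$ are close. By continuity, the
noise coordinates agree at $\tau$. For $i\in\Ic$, recall that $J^{k\alpha}$ is
bounded from $L^2$ to $C$. Hence, along the branch, $e_{I,ik}$ converges
uniformly on $[T/3,T]$ to
\[
\sigma_iJ^{(k-1)\alpha}z^\tau-y_{ik}+J^{k\alpha}B_iv[z].
\]
The value of this function at $\tau$ is $(x[z]-\rho-y)_{ik}(\tau)$. It is zero by
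\eqref{amp} with $j=0$, since $c_I\to\tau$ and $\kappa+k\alpha>0$.

\medskip\noindent\textbf{Step 4. A set of favourable paths.}
Let $N_n(z)$ be the number of close nodes of generation $n$. Let $\mathcal G$ be
the set of paths $z$ such that:
\begin{enumerate}
\item $\Lambda[z]$ agrees with the noise coordinates of $y$ at some point of $E$;
\item $\|z\|_{C^\theta}\le K_1$, and each $\Lambda_{ik}[z]-y_{ik}$ has
$(\gamma_k-\eps)$-H\"older constant at most $K_1$ on $[T/3,T]$;
\item $\sum_nN_n(z)^{1/2}\delta_n^{\kappa+1/2}\le K_2$.
\end{enumerate}
By Lemma \ref{gauss}(c), $Z$ satisfies (1) with probability at least
$p_0=p_0(K)>0$. In the noise chains $\gamma_k\le\Delta<1$, so we can choose
$K_1$ such that (2) fails with probability at most $p_0/4$. By \eqref{dens},
\[
\E N_n(Z)\le CM^{n\Delta'}\delta_n^{\Delta-d\eps}\le C\delta_n^{-(d+1)\eps},
\]
where $C$ now depends on $K_1$. Since
\[
\kappa+\tfrac12-\tfrac12(d+1)\eps=H-\tfrac12-\tfrac12(d+3)\eps>0,
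\]
the series in (3) has finite expectation. Choose $K_2$ such that (3) fails with
probability at most $p_0/4$. Then $\P(Z\in\mathcal G)\ge p_0/2$.

Let $z\in\mathcal G$. By Claim 1, a pulse of generation $n$ has $L^2$-norm at
most $C\cA\delta_n^{\kappa+1/2}$. By (3), the sum \eqref{budget} is at most
$C\cA K_2$. We choose $K_3$ larger than this, so that the budget never stops the
procedure. By (1) and (2), some point of $E$ lies only in close nodes, so there
are infinitely many active nodes. By Claim 2, $x[z]-\rho$ meets $y$. The
constants $K_1,K_2,K_3$ depend on $x^0,G,y$ only through $K$.

\medskip\noindent\textbf{Step 5. Closing the loop.}
We construct a solution of \eqref{normal} with $v=v[\widetilde Z]$. Put $v^0=0$.
Given $v^l$, solve \eqref{normal} with this control and call the resulting
process $\widetilde Z^l$. Let $v^{l+1}$ be the sum of the first $l+1$ pulses
that the strategy assigns to $\widetilde Z^l$, or of all of them if there are
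fewer. A pulse $v_I$ is determined at time $a_I$ and does not affect the solution
before that time. So the pulses already chosen are never changed, and each $v^l$
is admissible. The $v^l$ converge in $L^2(0,T)$ to an admissible $v$. The
corresponding $\widetilde Z$ agrees with $\widetilde Z^l$ up to the start of
pulse number $l+1$, and everywhere if there is no such pulse. Hence
$v=v[\widetilde Z]$ and $x=x[\widetilde Z]$.

By \eqref{march} and \eqref{Nbound}, there is $\lambda=\lambda(K)$ such that
$\|D^\beta G(x[z])\|_{L^2}^2<\lambda$ for all $z\in\mathcal G$. By \eqref{girs}
and causality, $x=x[Z^\lambda]$ on $[0,\zeta_\lambda]$. On the event
$\{Z^\lambda\in\mathcal G\}$ this gives
$\int_0^{\zeta_\lambda}|\vartheta|^2<\lambda$, and so $\zeta_\lambda=T$. On this
event, therefore, $x-\rho$ meets $y$. Finally, by the Cauchy--Schwarz inequality,
\[
\P(Z^\lambda\in\mathcal G)\ge e^{-\lambda}\,\P^\lambda(Z^\lambda\in\mathcal G)^2
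\ge e^{-\lambda}p_0^2/4 .\qedhere
\]
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th1}]
If $(\mathcal C.1)$--$(\mathcal C.3)$ hold, apply Proposition \ref{main} with
$y\equiv x^*$. The control $u=v-G_0(x)$ is a causal function of $Z$, and
$\|u\|_{L^2}\le C(1+\|Z\|_\infty)$. So it has the stated properties.

If $(\mathcal C.1)$ fails, take $\varphi=0$. The space $V_d$ is invariant under
$A$ and contains $V_1$. So $x$ stays in $V_d$, and the system is not weakly
controllable. It remains to prove (i)--(iii).

Let $y$ be the vector of noise coordinates of $x^*-\rho$. By \eqref{explicit}
and \eqref{girs}, on the event $\{\zeta_\lambda=T\}$ the equality $x(t)=x^*$
implies $\Lambda[Z^\lambda](t)=y(t)$. Apply \eqref{dens} and Lemma
\ref{gauss}(a) under $\P^\lambda\sim\P$, and let $\lambda\to\infty$. This proves
(i) and (ii).

For (iii), suppose that $q\alpha=b\in\N$ with $1\le q<\nu$. Choose $i\in\Ic$
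with $\nu_i>q$, and let $x^*$ be any point with $x^*_{i1}\ne0$. By
\eqref{explicit},
\[
x_{i,q+1}-\rho_{i,q+1}=J^b(x_{i1}-x_{i1}^0).
\]
So the process $w=x_{i,q+1}-x^*_{i,q+1}$ is $b$ times differentiable on $(0,T]$,
and
\[
w^{(b)}=x_{i1}+\chi,
\]
where $\chi$ is a deterministic linear combination of negative powers of $t$. In
particular, $w^{(b)}$ is locally H\"older continuous of order $\alpha-\frac12$.

The function $x^*_{i1}+\chi$ is analytic on $(0,\infty)$ and not identically
zero. So it has countably many zeros, and by (i) the target is almost surely not
attained at any of them. If it is attained at another time $t$, then $w(t)=0$
and $w^{(b)}(t)\ne0$. Hence $t$ is a simple zero of one of the adapted processes
$w,w',\dots,w^{(b-1)}$. By Lemma \ref{gauss}(b), applied under each
$\P^\lambda$, this has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Conditions $(\mathcal C.2)$ and $(\mathcal C.3)$ are necessary by Theorem
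\ref{th1}. If Kalman's condition fails, the image of $x$ in
$X/\sum_lA^l\Ran B$ is a continuous process that does not depend on $u$. With
positive probability it stays in some fixed ball during $[0,T]$. A target whose
image lies outside this ball cannot be reached almost surely.

Conversely, assume the three conditions; then $(\mathcal C.1)$ holds too. We
absorb $F(x)$ in the control. By a further linear feedback we arrange that
$(Ax)_{i1}=0$ for $i\in\Ic$. This preserves Kalman's condition and the
conclusions of Lemma \ref{chains}. With $E_\alpha$ denoting the Mittag-Leffler
function, the solution is now
\begin{equation}\label{voc}
x(t)=E_\alpha(t^\alpha A)x^0+\int_0^tS(t-r)\big(Bu(r)+\sigma R_0(r)\big)dr
+\int_0^t\Psi(t-r)\,dW(r),
\end{equation}
where
\[
S(t)=\sum_{l\ge1}\frac{t^{l\alpha-1}A^{l-1}}{\Gamma(l\alpha)},\qquad
\Psi(t)=\sum_{l\ge1}\frac{t^{\gamma_l-1/2}A^{l-1}\sigma}{\Gamma(\gamma_l+\frac12)} .
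\]
Only the terms with $l\ge k$ contribute to the row $\Psi_{ik}$. For $i\in\Ic$ we
have $(S(t)B)_{ik}=t^{k\alpha-1}B_i/\Gamma(k\alpha)$. We shall make repeated
attempts on short intervals, with a chance of success that does not deteriorate.

\medskip\noindent\textbf{Step 1. Fast steering with a bounded response.}
The \emph{jet} of a curve $m$ at a point is the family of derivatives
$m_{ik}^{(j)}$ at that point, over all coordinates and all integers
$0\le j\le\gamma_k$. In the noise chains only $j=0$ occurs. The \emph{response}
to a control $u$ is $\int_{-\infty}^tS(t-r)Bu(r)\,dr$. We claim that for every
$h<\frac12$ and every jet $\xi$ there is a control in $C_c^\infty(-2h,-h)$,
linear in $\xi$, whose response has jet $\xi$ at $0$ and has norm at most
$C|\xi|$ in $C^N[-h,h]$. Here $C$ is independent of $h$.

The row functions $(SB)_{ik}^{(j)}$, $0\le j\le\gamma_k$, are linearly
independent. Indeed, a linear relation between them has the form
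\[
\ell S(t)B+\sum_{i\in\Ic}\ \sum_{k\le\nu_i}\ \sum_{1\le j\le\gamma_k}
c_{ikj}\frac{t^{k\alpha-j-1}}{\Gamma(k\alpha-j)}B_i=0,\qquad\ell\in X^* .
\]
The numbers $k\alpha-j$ in the sum are positive. By $(\mathcal C.3)$ they differ
from each other and from all the $l\alpha$ with $l\ge1$. Comparing powers of $t$
gives $c_{ikj}=0$, and then Kalman's condition gives $\ell=0$. By analyticity,
the row functions are also independent on $(1,2)$.

So there are fixed controls in $C_c^\infty(-2,-1)$ whose responses have, at $0$,
the jets of the standard basis. These responses are smooth on
$[-\frac12,\frac12]$. They can be approximated in $C^N[-h,h]$ by responses to
controls in $C_c^\infty(-2h,-h)$. To see this, let $\omega$ be a continuous
linear functional that annihilates the latter responses. For each $e\in U$, the
function $r\mapsto\omega(S(\cdot-r)Be)$ is analytic on $(-\infty,-h)$ and
vanishes on $(-2h,-h)$. So it vanishes identically, and the Hahn--Banach theorem
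applies. (This is a local density property of the kind found in \cite{DSV,Bu}.)
Inverting a matrix close to the identity makes the jets exact, and proves the
claim.

\medskip\noindent\textbf{Step 2. One attempt.}
Let $0<s<T$, and let $u$ be an admissible control that vanishes after some
deterministic time $s'<s$. For $t\geq s$, let $m^0(t)$ be the sum of the first
two terms in \eqref{voc}, and put $m^1(t)=\int_0^s\Psi(t-r)\,dW(r)$. Both curves
are $\F_s$-measurable, and $m^0$ is smooth up to $t=s$. Let $h<\frac12$ satisfy
$s+3h<T$. For $t\in[s+h,s+3h]$ and $j\le N+1$,
\begin{equation}\label{m1}
\E|(m^1_{ik})^{(j)}(t)|^2\le C\int_h^Tr^{2\gamma_k-2j-1}dr\le
\begin{cases}C\log(1/h),&j\le\gamma_k,\\ Ch^{2\gamma_k-2j},&j>\gamma_k.\end{cases}
\end{equation}
By Step 1, there is an $\F_s$-measurable control supported in $(s,s+h)$ whose
response $m^2$ cancels the jet of $m^0+m^1-x^*$ at $s+2h$. The norm of $m^2$ in
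$C^N[s+h,s+3h]$ is $O(\sqrt{\log(1/h)})$ in probability. Put
\[
m=m^0+m^1+m^2,\qquad y_h(t)=\Theta_h^{-1}\big(x^*-m(s+ht)\big),\quad1\le t\le3 .
\]

The derivatives of $(y_h)_{ik}$ of order $j\le\gamma_k$ vanish at $t=2$. For
$\gamma_k<j\le N$, the $j$th derivative is
$-h^{j-\gamma_k}m_{ik}^{(j)}(s+h\,\cdot)$. The contributions of $m^0$ and $m^2$
to it tend to zero in probability, uniformly on $[1,3]$, as $h\to0$. By
\eqref{m1} for $j$ and $j+1$, the supremum of the contribution of $m^1$ has
expectation bounded independently of $s,u,h$. Hence there is $C_0$, independent
of $s$ and $u$, such that for each $\eps\in(0,1)$ and all sufficiently small $h$,
\begin{equation}\label{tight}
\P\big(\|y_h\|_{C^N[1,3]}>C_0/\eps\big)\le\eps .
\end{equation}

Fix such an $h$, and add a further control
$h^{\gamma-\alpha}\bar u((\cdot-s)/h)$ on $[s,s+3h]$. By linearity and scaling,
the process $\bar x(t)=\Theta_h^{-1}(x-m)(s+ht)$ solves
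\[
\bar x=J^\alpha\big(A_0\bar x+h^{\alpha-\gamma}A_1\Theta_h\bar x+B\bar u\big)
+\sigma\bar L\qquad\text{on }[0,3].
\]
Here $\bar L$ is a copy of $L$, built from the increments of $W$ after $s$, and
is independent of $\F_s$. The matrix $h^{\alpha-\gamma}A_1\Theta_h$ has range in
$V_1$ and norm at most $Ch^\alpha$. So this system reduces to \eqref{normal},
with $x^0=0$, $R=0$, and a map $G$ whose regularity constant does not depend on
$h$. Also, $x(s+ht)=x^*$ if and only if $\bar x(t)=y_h(t)$.

On the event $\{\|y_h\|_{C^N}\le C_0/\eps\}$, apply Proposition \ref{main}
conditionally on $\F_s$; elsewhere take $\bar u=0$. On this event the target is
attained during $[s+h,s+3h]$ with conditional probability at least
$p(\eps)>0$. The number $p(\eps)$ does not depend on $s,u,h$.

\medskip\noindent\textbf{Step 3. Repetition.}
Let $(\eps_j)_{j\geq0}$ be a sequence in which each of the numbers
$\frac12,\frac13,\dots$ occurs infinitely often. Starting from $u=0$, perform
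Step 2 with $\eps=\eps_0,\eps_1,\dots$ on successive disjoint deterministic
subintervals of $(0,T)$. Let $q_j$ be the probability that the first $j$
attempts fail. By \eqref{tight},
\[
q_{j+1}\le q_j-p(\eps_j)(q_j-\eps_j).
\]
The sequence $q_j$ decreases to a limit $q$. Passing to the limit along the
indices with $\eps_j=1/n$ gives $q\le1/n$ for every $n\geq2$, so $q=0$. Cancel
all the attempts that follow the first success. Almost surely only finitely many
are then made, so the resulting control is admissible, and it reaches $x^*$.
\end{proof}

\section{Examples}

\begin{example}\label{ex1}
If $\sigma$ is onto and $B$ is not, then $V_1=X$, $\nu\le1$ and
$\Delta=(d-\rank B)\gamma$. So for all $f,g$ satisfying $(\mathcal H.1)$ and
$(\mathcal H.2)$, the system is weakly controllable in free time if and only if
\[
(d-\rank B)(\alpha+H-1)<1 .
\]

We apply this to a model patterned on the example in \cite{La}. Let $A$ be the
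Dirichlet Laplacian on $(0,1)$, and let $Bu=c\,u$, where $u$ is scalar and
$c\in L^2(0,1)$. Let $\sigma$ be diagonal in the eigenbasis of $A$, with nonzero
square-summable entries. For a Lipschitz function $f_1$, put
\[
g(t,\phi)=(-A)^{-2/3}\int_{-\infty}^0e^{4r}\phi(r)\,dr,\qquad
f(t,\phi)=\int_{-\infty}^0e^{4r}f_1(\phi(r))\,dr .
\]
Consider the Galerkin system on the first $d\ge2$ modes, and suppose that $c$ is
not orthogonal to all of them. The hypotheses hold, with
$g_1(t,\phi)=(-A)^{-2/3}\phi(0)-4g(t,\phi)$. So this system is weakly
controllable in free time exactly when $(d-1)(\alpha+H-1)<1$. For
$\alpha=H=\frac35$, five modes can be brought to any target with positive
probability. Six modes, the critical case, can be brought to none.

If $f=0$ and $c\neq0$, the first $d$ modes of the full equation solve the
Galerkin system. Taking $d$ large, we see that from a bounded Lipschitz history,
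and under any admissible control, the full equation almost surely misses a given
state at all times in $(0,T]$.
\end{example}

\begin{example}
Let $\partial^\alpha$ denote the Caputo derivative, let $B^H$ be scalar, and let
$d\ge2$. Consider
\[
\partial^\alpha x_1=u,\qquad\partial^\alpha x_k=x_{k-1}\quad(1<k<d),\qquad
\partial^\alpha x_d=x_{d-1}+\dot B^H .
\]
Kalman's condition holds, $\Delta=\alpha+H-1<1$ and $\nu=d-1$. By Theorem
\ref{th2}, the system is controllable in free time if and only if $\alpha$ is
not a fraction with denominator at most $d-2$. For $d=5$ and
$\alpha\ne\frac23$, every target can be reached almost surely. For $d=5$ and
$\alpha=\frac23$, Theorem \ref{th1}(iii) shows that a target outside a certain
hyperplane is almost surely missed, whatever the admissible control.
\end{example}

\begin{example}
In the system
\[
\partial^\alpha x_1=u,\qquad\partial^\alpha x_2=x_1+\dot B^H,\qquad
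\partial^\alpha x_3=x_2,
\]
the noise reaches the last coordinate only through the drift. Kalman's condition
holds, $\nu=1$ and $\Delta=\gamma_1+\gamma_2=3\alpha+2H-2$. If $3\alpha+2H<3$,
every target can be reached almost surely. If $3\alpha+2H\ge3$, no target can be
reached with positive probability.
\end{example}

\begin{thebibliography}{99}

\bibitem{An} T. W. Anderson. The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc.
6 (1955), 170--176.

\bibitem{BT} V. Barbu and L. Tubaro. Exact controllability of stochastic
differential equations with multiplicative noise. arXiv:1711.01139.

\bibitem{BLX} H. Bierm\'e, C. Lacaux and Y. Xiao. Hitting probabilities and the
Hausdorff dimension of the inverse images of anisotropic Gaussian random fields.
Bull. London Math. Soc. 41 (2009), 253--273.

\bibitem{Bu} C. Bucur. Local density of Caputo-stationary functions in the space
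of smooth functions. ESAIM Control Optim. Calc. Var. 23 (2017), 1361--1380.

\bibitem{DMX} R. C. Dalang, C. Mueller and Y. Xiao. Polarity of points for
Gaussian random fields. Ann. Probab. 45 (2017), 4700--4751.

\bibitem{DSV} S. Dipierro, O. Savin and E. Valdinoci. All functions are locally
$s$-harmonic up to a small error. J. Eur. Math. Soc. 19 (2017), 957--966.

\bibitem{GW} X. Geng and S. Wang. Hitting probabilities for hypoelliptic
differential equations driven by fractional Brownian motion. arXiv:2512.07202.

\bibitem{HLX} Y. Hakiki, C. Y. Lee and Y. Xiao. Polarity of points for Gaussian
random fields in critical dimension. arXiv:2604.08129.

\bibitem{HO} E. Hern\'andez and D. O'Regan. Controllability of
Volterra--Fredholm type systems in Banach spaces. J. Franklin Inst. 346 (2009),
95--101.

\bibitem{La} E. Lakhel. Controllability of fractional neutral functional
differential equations driven by fractional Brownian motion with infinite delay.
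arXiv:1604.04079.

\bibitem{LZ} Q. L\"u and E. Zuazua. On the lack of controllability of fractional
in time ODE and PDE. Math. Control Signals Systems 28 (2016), Art. 10.

\bibitem{Lu} D. G. Luenberger. Canonical forms for linear multivariable systems.
IEEE Trans. Automat. Control 12 (1967), 290--293.

\bibitem{MV} B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions,
fractional noises and applications. SIAM Rev. 10 (1968), 422--437.

\bibitem{MA} D. Matignon and B. d'Andr\'ea-Novel. Some results on
controllability and observability of finite-dimensional fractional differential
systems. In Computational Engineering in Systems Applications, vol. 2, Lille
(1996), 952--956.

\bibitem{NO} D. Nualart and Y. Ouknine. Regularization of differential equations
by fractional noise. Stochastic Process. Appl. 102 (2002), 103--116.

\bibitem{Pe} S. Peng. Backward stochastic differential equation and exact
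controllability of stochastic control systems. Progr. Natur. Sci. 4 (1994),
274--284.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev. Fractional Integrals
and Derivatives: Theory and Applications. Gordon and Breach (1993).

\bibitem{Ta} M. Talagrand. Multiple points of trajectories of multiparameter
fractional Brownian motion. Probab. Theory Related Fields 112 (1998), 545--563.

\bibitem{Tr} R. Triggiani. A note on the lack of exact controllability for mild
solutions in Banach spaces. SIAM J. Control Optim. 15 (1977), 407--411.

\bibitem{WY} Y. Wang, D. Yang, J. Yong and Z. Yu. Exact controllability of
linear stochastic differential equations and related problems. arXiv:1603.07789.

\end{thebibliography}
\end{document}
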